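# DISCONTINUOUS VERSUS SMOOTH TRAJECTORIES IN SPARSE LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

Each of $N$ independent random curves is measured $r$ times, with i.i.d. errors and at times independent of the curves. We ask whether such data can reveal jumps when no single curve can be reconstructed. If the $p$-variation of the curves has a finite mean for some $p$, then two measurements at uniformly distributed times determine whether the curves are continuous, whatever the error distribution. If the finite mean is weakened to any moment of smaller order, no finite number of measurements does so. In particular, for every $r$ there are two bounded processes with the same $r$-dimensional distributions, one of which is always infinitely differentiable while the other always jumps.

For nondecreasing curves with bounded total growth and uniform measurement times, we find minimax rates for both parts of the "saltation and stasis" hypothesis. Against a Lipschitz null hypothesis, the smallest detectable expected sum of squared interior jumps is of order $(Nr^2)^{-1/5}+N^{-1}$ for errors of bounded scale. For fixed $r\ge2$ and standard normal errors, the smallest detectable frequency of interior jumps of a given size is $N^{-1/2}\exp\{(\sqrt3/2+o(1))(\log N\log\log N)^{1/2}\}$. The growth between jumps, assumed Lipschitz with a bounded expected number of jumps, has minimax estimation error of order $(\log\log N/\log N)^2$ for fixed $r\ge2$.

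*Key words and phrases.* Finite-dimensional distributions, functional data, identifiability, jump detection, minimax rate, saltatory growth, sample path continuity.

## 1. Introduction.

1.1. *Background.* Müller and Stadtmüller (1999) asked how noisy measurements can show whether a curve is smooth or has jumps. They quantified discontinuity by the sum of squared jump sizes, and estimated this sum from the way squared differences increase with their span. Their method and its descendants [Tecuapetla-Gómez and Munk (2017), Hao, Niu and Xiao (2023)] use one long series. The question behind it, whether children grow in jumps, concerns a population, and they cautioned that one infant cannot settle it. Population studies usually have many subjects and few visits per subject.

For such sparse data there is an extensive theory of mean and covariance estimation, in which smooth trajectories are commonly assumed [Yao, Müller and Wang (2005), Cai and Yuan (2011)]. Mohammadi and Panaretos (2024) admit rough trajectories, and Golovkine, Klutchnikoff and Patilea (2022) estimate mean square regularity when the number of visits grows. In general, second moments cannot decide whether there are jumps: Brownian motion and a centered Poisson process have the same covariance. Available tests for jumps of a process use many observations on one path [Aït-Sahalia and Jacod (2009)] or the Markov property [Aït-Sahalia (2002)].

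With $r$ visits, even infinitely many subjects reveal at most the $r$-dimensional distributions. This puts some hypotheses out of reach [Zhu and Wang (2023)]. The criteria of Kolmogorov and Dobrushin give sufficient conditions for continuity in terms of bivariate distributions; see Cramér and Leadbetter (1967). In the other direction, there are discontinuous martingales with the univariate distributions of Brownian motion [Hamza and Klebaner (2007)], and continuous non-Brownian processes with its $r$-dimensional distributions [Föllmer, Wu and Yor (2000)]. We know of no earlier work that determines when a bounded number of visits identifies the presence of jumps, or that gives optimal rates for detecting them.

1.2. *Proposed model.* The observations are pairs $(T_{ij},Y_{ij})$ with

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le r. \tag{1.1}$$

The $X_i$ are independent copies of a process $X$ on $[0,1]$ whose paths are right continuous, have left limits and are continuous at 1. The errors are i.i.d. with characteristic function $\varphi$. Curves, visit times and errors are mutually independent. A *design* is a distribution for the array $(T_{ij})$. In the *uniform design*, the $T_{ij}$ are independent and uniform on $[0,1]$.

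Put $\Delta X(t)=X(t)-X(t-)$. The jump intensity is the measure on $(0,1)\times(\mathbf R\setminus\{0\})$ given by

$$\nu(A)=E\,\#\{t:(t,\Delta X(t))\in A\}. \tag{1.2}$$

Thus $X$ is almost surely continuous exactly when $\nu=0$. The population version of the parameter of Müller and Stadtmüller is $\gamma=E\Gamma$, where $\Gamma=\sum_t\Delta X(t)^2$. For $p\ge1$ we write

$$V_p=\sup\sum_l|X(t_l)-X(t_{l-1})|^p, \tag{1.3}$$

the supremum being over all partitions of $[0,1]$. No minimal distance between jumps is imposed anywhere in this paper.

1.3. *Aims and overview.* Our main result is a dichotomy. In a class of processes defined by a moment condition on $V_p$, either two visits identify the presence of jumps or no finite number does. The first case occurs exactly when the condition is at least as strong as a finite mean. We then determine, for monotone curves with bounded total growth, how the attainable precision depends on the number of subjects.

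Section 2 formulates the questions about growth, and Section 3 introduces the statistics. Identification is treated in Section 4 and rates of convergence in Section 5. Section 6 contains the proofs, with auxiliary lemmas in the Appendix.

## 2. Saltatory growth in a population.

2.1. *Growth curves.* Lampl, Veldhuis and Johnson (1992) proposed that infants grow in jumps ("saltation") and hardly at all in between ("stasis"). Heinrichs, Munson, Counts, Cutler and Baron (1995) disputed this.

We call a path a *growth curve* if it is nondecreasing and $X(1)-X(0)\le1$. Fix $M\ge2$. Smooth growth is the null hypothesis

$$H_0:\quad X\text{ is almost surely a growth curve with Lipschitz constant at most }M.$$

For the results on rates we also fix $0<u_0\le1$ and require

$$|\varphi(u)|\ge1/2\qquad\text{for }|u|\le u_0. \tag{2.1}$$

This bounds the scale of the errors without requiring any moments. It holds for the standard normal law. Two hypotheses are called *separable* if, for some test, the largest type I error and the largest type II error sum to at most $1/4$.

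2.2. *Three questions.* Jumps arbitrarily close to an endpoint cannot be detected uniformly, so the first two questions concern jumps in $[1/4,3/4]$.

First, how much saltation is detectable? Let $\gamma_0$ be the expected sum of squared jumps in $[1/4,3/4]$. For a given design, $\rho^*$ is the infimum of those $\rho$ for which $H_0$ is separable from the set of all laws of growth curves with $\gamma_0\ge\rho$.

Second, how rare can large jumps be and still be detected? Fix $0<a\le1$. We define $\lambda^*$ in the same way, for the alternative that $X$ is a growth curve which, with probability at least $\lambda$, has a jump of size at least $a$ in $[1/4,3/4]$.

Third, can stasis be verified? Let $\mathcal G$ be the class of laws of growth curves $X=g+s$, where $g$ has Lipschitz constant at most $M$ and $s$ is a step function whose expected number of jumps is at most $M$. The expected growth between jumps is

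$$\beta=E(g(1)-g(0)), \tag{2.2}$$

and stasis means $\beta=0$.

## 3. Increments over short spans and proposed statistics.

Two facts underlie the constructions. Suppose that $EV_p<\infty$, that $w$ and $G$ are bounded and continuous, and that $G(x)=o(|x|^p)$ as $x\to0$. By Lemma A1, as $h\to0$,

$$\frac1h\int_0^{1-h}w(t)\,EG(X(t+h)-X(t))\,dt\to\int w(t)G(x)\,\nu(dt,dx). \tag{3.1}$$

Moreover,

$$E\big(e^{\mathrm iu(Y_{12}-Y_{11})}\mid T_{11}=t,\ T_{12}=t+h\big)=|\varphi(u)|^2\,Ee^{\mathrm iu(X(t+h)-X(t))}. \tag{3.2}$$

The limit of (3.2) at span zero gives $|\varphi|^2$, as in deconvolution with replicates [Delaigle, Hall and Meister (2008)]. The term of order $h$ carries the jumps. These play the roles of the intercept and slope of Müller and Stadtmüller.

For the first question and the uniform design, put

$$\psi_x=h^{-1}(1_{(x,x+h]}-1_{(x-h,x]}),\qquad K_h(s,t)=h^{-1}\int_h^{1-h}\psi_x(s)\psi_x(t)\,dx,$$

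and, with $h=(Nr^2)^{-1/5}/8$,

$$S_1=\frac1{Nr(r-1)}\sum_i\sum_{j\ne l}K_h(T_{ij},T_{il})\cos\big(u_0(Y_{ij}-Y_{il})\big). \tag{3.3}$$

If the visits can be scheduled, take $h=(Nr^2)^{-1/4}/4$. Measure each of $\lfloor N/2\rfloor$ subjects $\lfloor r/2\rfloor$ times at $U_i$ and equally often at $U_i+h$, where the $U_i$ are independent and uniform on $[0,1-h]$. For the other subjects do the same with span zero. Let $\bar Z_{i1},\bar Z_{i2}$ be the averages of $e^{\mathrm iu_0Y_{ij}}$ over the two sets of measurements. Define

$$S_2=h^{-1}\Big(\operatorname*{ave}_{\text{span }h}|\bar Z_{i2}-\bar Z_{i1}|^2-\operatorname*{ave}_{\text{span }0}|\bar Z_{i2}-\bar Z_{i1}|^2\Big). \tag{3.4}$$

The remaining statistics use two visits only. Write $W_i=Y_{i2}-Y_{i1}$, $A_{i,h}=\{0<T_{i2}-T_{i1}\le h\}$ and $\pi_h=P(A_{i,h})$. For the second question we use

$$S_3=N^{-1}\sum_iH_m(W_i)1_{A_{i,h}}, \tag{3.5}$$

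where $H_m$ is the monic Hermite polynomial of degree $m$ for the law $\mathcal N(0,2)$.

For the third question, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k=\lfloor\log N/(4\log\log N)\rfloor$, put $u=u_0/k$, and expand

$$G_k(x)=\frac{1-\mathcal T_k(1-2u^{-1}\sin ux)}{2k^2}=\sum_{|j|\le k}c_je^{\mathrm ijux}. \tag{3.6}$$

With $\hat a_h(v)=N^{-1}\sum_ie^{\mathrm ivW_i}1_{A_{i,h}}$, $h=k^{-4}$ and $\delta=N^{-1/3}$, the estimator is

$$\hat\beta=\frac2{h^2}\operatorname{Re}\sum_{|j|\le k}\frac{c_j\,\hat a_h(ju)}{\max\{1/4,\ \operatorname{Re}\hat a_\delta(ju)/\pi_\delta\}}. \tag{3.7}$$

## 4. Identification of jumps.

A model consists of a law for $X$ and a law for the errors. A feature is *identified by $r$ visits* within a class of models if it is shared by any two models in the class that give the same law to one subject's data under the uniform design. Condition (2.1) is not used in this section. We consider the assumptions

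(A1) $EV_p<\infty$ for some $p\ge1$, which need not be known;

(A2) $\varphi$ has no zeros, or $\sup_{s,t}|X(t)-X(s)|$ is bounded by a constant.

THEOREM 4.1. *Under* (A1), *with an arbitrary unknown error law, two visits identify whether $X$ is almost surely continuous. Under* (A1) *and* (A2), *they identify $\nu$, and hence $\gamma$.*

The proof, in Section 6, is a short argument from (3.1) and (3.2). The theorem covers all growth curves, as well as rough processes such as Brownian motion with or without Poisson jumps.

In that proof (A1) serves only to take a pathwise limit under an expectation. One might therefore expect that it could be removed for bounded, piecewise smooth paths, perhaps at the price of more visits. The next theorem shows that it cannot.

THEOREM 4.2. *Let $r\ge1$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{v\to\infty}\Psi(v)/v=0$. There are processes $X^0$ and $X^1$ with values in $[0,1]$ such that:*

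(i) *every path of $X^0$ is infinitely differentiable;*

(ii) *every path of $X^1$ has between $1$ and $r+1$ jumps, all of size one, and is infinitely differentiable elsewhere;*

(iii) *$(X^0(t_1),\dots,X^0(t_r))$ and $(X^1(t_1),\dots,X^1(t_r))$ have the same law for all $t_1,\dots,t_r$;*

(iv) *$E\Psi(V_p)<\infty$ for both processes and all $p\ge1$.*

The equality in (iii) is exact. The two populations give identically distributed data for every $N$, every design with $r$ visits and every error law, including the case of no errors. Replacing jumps by steep ramps gives only approximate equality. Our construction removes the discrepancy with rare smooth paths that oscillate many times, at infinitely many scales.

COROLLARY 4.3. *Fix $p\ge1$ and a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$. Consider all models with $V_p<\infty$ almost surely and $E\Psi(V_p)<\infty$. If $\liminf_{v\to\infty}\Psi(v)/v>0$, the smallest number of visits that identifies continuity is two. Otherwise no finite number of visits identifies it.*

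This follows from Theorems 4.1 and 4.2 and from Lemma A5, which shows that one visit is not enough. Further visits do give information on how the jumps are distributed among subjects.

THEOREM 4.4. *For growth curves with an arbitrary unknown error law and an integer $m\ge1$, the moment $E\Gamma^m$ is identified by $r$ visits if and only if $r\ge2m$. For every $r$ and $\eta>0$ there are two laws of growth curves with the same $r$-dimensional distributions, one with $P(\Gamma>0)\le\eta$ and one with $P(\Gamma>0)\ge1-\eta$.*

So two visits identify the mean amount of saltation, and four are needed for its variance between subjects. No fixed number identifies the proportion of subjects who ever jump.

## 5. Asymptotic results and testing for jumps.

Unless stated otherwise, the error law is unknown subject to (2.1), and positive constants $c,C$, including those implied by $\asymp$, depend only on $M$ and $u_0$. All lower bounds hold already for known standard normal errors.

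For a design, let $\Pi(d)$ be the expected number of triples $(i,j,l)$ with $j<l$ and $|T_{ij}-T_{il}|<d$.

THEOREM 5.1. *Let $N\ge1$ and $r\ge2$.*

(i) *For every design and every $0<d\le1/4$ with $d^4\Pi(d)\le1/64$, we have $\rho^*\ge c(d+N^{-1})$.*

(ii) *For the uniform design,*

$$\rho^*\asymp(Nr^2)^{-1/5}+N^{-1}, \tag{5.1}$$

*and a test based on $S_1$ attains this order.*

(iii) *If $r\le N^{1/2}$, the infimum of $\rho^*$ over all designs is of order $(Nr^2)^{-1/4}$. It is attained by $S_2$ with the design of* (3.4).

The alternative places no restriction on the number or spacing of the jumps, or on the smoothness between them. Monotonicity keeps nearby jumps from cancelling. By (i), the common schedule $T_{ij}=j/r$ has $\rho^*\ge c/r$ however many subjects are enrolled.

In Theorem 5.1 the hardest alternatives for fixed $r$ have many small jumps. Jumps of a fixed size can be detected at a frequency close to $N^{-1/2}$. The loss relative to $N^{-1/2}$ exceeds every power of $\log N$, and we find the constant in its exponent.

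THEOREM 5.2. *Fix $r\ge2$, $M\ge2$ and $0<a\le1$, and let the errors be standard normal. As $N\to\infty$,*

$$\lambda^*=N^{-1/2}\exp\big\{(c_*+o(1))(\log N\log\log N)^{1/2}\big\}, \tag{5.2}$$

*where $c_*=\sqrt3/2$ for the uniform design and $c_*=1/\sqrt2$ for the infimum over all designs. Tests based on $S_3$ attain both rates.*

The other half of the hypothesis is much harder to verify.

THEOREM 5.3. *For all sufficiently large $N$, every $r$ and every design,*

$$\inf_{\tilde\beta}\sup_{\mathcal G}E|\tilde\beta-\beta|\ge c\,r^{-1/2}\Big(\frac{\log\log N}{\log N}\Big)^2. \tag{5.3}$$

*Within $\mathcal G$, the hypothesis $\beta=0$ is not separable from the alternative that $\beta$ is at least the right side of* (5.3). *For the uniform design with $r\ge2$,*

$$\sup_{\mathcal G}E|\hat\beta-\beta|\le C\Big(\frac{\log\log N}{\log N}\Big)^2. \tag{5.4}$$

For fixed $r\ge2$ the two bounds match. With uniform visits, detecting an amount $\epsilon$ of saltation then takes of order $\epsilon^{-5}$ subjects. Verifying stasis to within $\epsilon$ requires $\log N$ of order $\epsilon^{-1/2}\log(1/\epsilon)$.

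The lower bounds in Theorems 5.2 and 5.3 use moment matching in the manner of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here the moments have to be matched by monotone processes, at all visit times simultaneously. Chebyshev polynomials were used in a related one-sided problem by Carpentier, Delattre, Roquain and Verzelen (2021).

We have not determined the best design in Theorem 5.1 for $r>N^{1/2}$, the constant in (5.2) for unknown error laws, or the exact dependence on $r$ in Theorem 5.3. The tests use the constants $M$ and $u_0$, and all positive results rely on errors being independent even at close visits.

## 6. Proofs of the main results.

We write $\mathcal L(X)$ for the law of $X$, $\|\mu\|$ for the total variation norm of a signed measure, and $\mu^\pm$ for its positive and negative parts. For signed measures on path space, $\mu\equiv\mu'$ means that their images under $x\mapsto(x(t_1),\dots,x(t_r))$ agree for all $t_1,\dots,t_r$.

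The squared Hellinger distance $\mathrm H^2=\int(\sqrt p-\sqrt q)^2$ is subadditive for product measures and is at most the $\chi^2$ divergence. The two error probabilities of any test sum to at least $1-\mathrm H$.

6.1. *Proof of Theorem* 4.1. Take two models that satisfy (A1), with exponents $p$ and $p'$, and give the same data law. By Fubini's theorem there is a sequence $h\to0$ along which the functions (3.2) agree for almost every $t$. Integrate over $t$ and let $h\to0$. Right continuity shows that $|\varphi|$ is the same in both models. Therefore, for these $h$ and almost every $t$, the characteristic functions of $X(t+h)-X(t)$ agree wherever $\varphi\ne0$. This includes an interval $[-u_1,u_1]$ with $u_1>0$.

Choose an integer $m$ with $2m>\max(p,p')$, and let $0<u\le u_1/m$. The function $G(x)=(1-\cos ux)^m$ is a trigonometric polynomial with frequencies in $[-u_1,u_1]$. By (3.1), $\int G\,d\nu$ is the same in both models. This integral vanishes for two values of $u$ with irrational ratio if and only if $\nu=0$. The first assertion follows.

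Under (A2), either the common function $|\varphi|$ has no zeros, or the increments are bounded in both models and have entire characteristic functions. In either case the laws of the increments agree. Apply (3.1) to all continuous $w$ and all bounded continuous $G$ that vanish near zero. The resulting integrals are finite and determine $\nu$. □

6.2. *Proof of Theorem* 4.2. We first construct paths with values in $[-1,1]$. Constants depend only on $r$.

*Step 1: a step at a random location.* Build a binary tree of closed intervals with root $[0,1]$, in which the two children of $I$ are disjoint intervals of positive length inside the middle half of $I$. For each $I$ choose an infinitely differentiable unimodal function $0\le\chi_I\le1$ that equals one on the middle half of $I$ and has compact support in the interior of $I$. In particular $\chi_I=1$ on all proper descendants of $I$.

Let $I_0\supset I_1\supset\cdots$ be a branch chosen by fair coin tosses, and let $\tau$ be its intersection point. With $\operatorname{sgn}0=1$, put

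$$s(t)=\chi_{I_0}(t)\operatorname{sgn}(t-\tau),\qquad s_n=(1-\chi_{I_n})s,$$

and let $J=\mathcal L(s)$ and $J_n=\mathcal L(s_n)$. The path $s$ has exactly one jump, of size two. The path $s_n$ is infinitely differentiable and depends only on $I_n$. For each $t$,

$$P(s_n(t)\ne s(t))\le P(t\in I_n)\le2^{-n}. \tag{6.1}$$

Let $\mathcal S(v)$ be the set of infinitely differentiable paths that vanish near 0 and 1, are bounded by one in absolute value, and have total variation at most $v$.

*Step 2: sharpening the step costs little mass.* We claim that for every integer $b\ge1$ and all $n,n'\ge(r+1)(b+1)$ there is a signed measure $\mu$ with

$$J_{n'}-J_n\equiv\mu,\qquad\|\mu\|\le C2^{-b},\qquad\mu\text{ concentrated on }\mathcal S(C2^b). \tag{6.2}$$

For $1\le j\le r+1$ put $n_j=(j-1)(b+1)$ and $a_j=\chi_{I_{n_j}}-\chi_{I_{n_j+b}}$. Then $0\le a_j\le1$. The function $a_j$ vanishes outside $I_{n_j}$ and on $I_{n_j+b+1}$, so at any time at most one $a_j$ is nonzero. For $S\subset\{1,\dots,r+1\}$ define

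$$s_{n,S}=s_n\prod_{j\in S}(1-a_j).$$

Fix the branch and times $t_1,\dots,t_r$. Some $a_j$ vanishes at all these times, and adding this $j$ to $S$ or removing it does not change the values $s_{n,S}(t_l)$. Pairing the sets $S$ accordingly, and then averaging over the branch, gives

$$J_n\equiv\sum_{S\ne\emptyset}(-1)^{|S|+1}\mathcal L(s_{n,S}). \tag{6.3}$$

Now fix $S\ne\emptyset$, let $j=\min S$, and write $I=I_{n_j}$ and $I'=I_{n_j+b}$. We have $1-a_j=(1-\chi_I)+\chi_{I'}$. Where $\chi_I<1$, the factors $1-\chi_{I_n}$ and $1-a_l$, $l>j$, all equal one. Hence

$$s_{n,S}=s_{n_j}+Z,\qquad Z=\chi_{I'}\,s_n\prod_{l\in S,\ l>j}(1-a_l).$$

Conditionally on $I$, the path $s_{n_j}$ is fixed, $I'$ is uniform on $2^b$ disjoint intervals, and $Z$ vanishes outside $I'$. Apply Lemma A4 conditionally on $I$ and average. This gives

$$\mathcal L(s_{n,S})\equiv J_{n_j}+\mu_{n,S},\qquad\|\mu_{n,S}\|\le2r^22^{-b}. \tag{6.4}$$

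Each path charged by $\mu_{n,S}$ is the sum of a value of $s_{n_j}$ and at most one value of $Z$ for each of the $2^b$ intervals $I'$. Since $s_{n_j}$ vanishes on these intervals, the sum is bounded by one. Each summand is infinitely differentiable, vanishes near 0 and 1, and is a product of at most $r+4$ factors bounded by one and of variation at most four. The sum therefore belongs to $\mathcal S(C2^b)$.

Insert (6.4) into (6.3), once for $n$ and once for $n'$. The terms $J_{n_j}$ cancel on subtraction, which proves (6.2).

*Step 3: summing over scales.* Let $C$ be the constant in (6.2). Since $\Psi$ is nondecreasing and $\liminf\Psi(v)/v=0$, we have $\liminf_b2^{-b}\Psi((r+1)C2^b)=0$. Choose $b_1<b_2<\cdots$ with

$$\sum_lC2^{-b_l}\le1,\qquad\sum_l2^{-b_l}\Psi\big((r+1)C2^{b_l}\big)<\infty. \tag{6.5}$$

Put $k_l=(r+1)(b_l+1)$, and let $\mu_l\equiv J_{k_{l+1}}-J_{k_l}$ be given by (6.2) with $b=b_l$. The series $\sum_l\mu_l$ converges in norm, and (6.1) yields

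$$J\equiv J_{k_1}+\sum_l\mu_l.$$

Each $\mu_l$ has total mass zero. Thus $\sum_l\mu_l^+$ and $\sum_l\mu_l^-$ have the same mass, which is at most $1/2$. Add the same point mass at the zero path to both, so as to obtain probability measures $Q^+$ and $Q^-$. These are concentrated on infinitely differentiable paths, and

$$\tfrac12(J+Q^-)\equiv\tfrac12(J_{k_1}+Q^+). \tag{6.6}$$

By (6.5), $\Psi((r+1)V_1)$ is integrable under $Q^\pm$. It is bounded under $J$ and $J_{k_1}$.

*Step 4: making a jump certain.* Divide $[0,1]$ into $r+1$ equal intervals. Let $(B_1,\dots,B_{r+1})$ be uniform on the binary vectors with odd sum. Given this vector, place independent paths, rescaled in time, on the intervals. For $X^1$ use the law $J$ where $B_l=1$ and $Q^-$ where $B_l=0$. For $X^0$ use $J_{k_1}$ and $Q^+$, respectively. All pieces vanish near their endpoints, so $X^0$ is infinitely differentiable, while $X^1$ has $\sum_lB_l\ge1$ jumps.

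Any $r$ times involve at most $r$ pieces, and any $r$ of the $B_l$ are independent fair bits. The pieces involved are therefore independent, with laws given by the two sides of (6.6). This proves (iii).

Finally, apply the map $x\mapsto(1+x)/2$. The jumps then have size one, and $V_p\le V_1$. Since $\Psi(v_1+\dots+v_{r+1})\le\sum_l\Psi((r+1)v_l)$, assertion (iv) follows from Step 3. □

6.3. *Proof of Theorem* 4.4. Let $r\ge2m$ and group $2m$ visits into pairs. The joint characteristic function of the $m$ observed differences is $\prod_j|\varphi(u_j)|^2$ times that of the increments $X(t_j+h_j)-X(t_j)$. The increments are bounded. As in Section 6.1, their joint law is identified for almost all $(t_j,h_j)_{j\le m}$. Hence

$$E\prod_{j=1}^m\frac1{h_j}\int_0^{1-h_j}(X(t+h_j)-X(t))^2\,dt$$

is identified for almost all $(h_1,\dots,h_m)$. By Lemma A1 with $p=1$ and $G(x)=\min(x^2,1)$, each factor is bounded and tends to $\Gamma$ as $h_j\to0$. So $E\Gamma^m$ is identified.

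Let $r<2m$. Use Lemma A5 with $m$ cells, and choose the vector of types uniformly among those with even sum, or among those with odd sum. If $P_l^\iota$ is the law of cell $l$ under type $\iota$, the two resulting laws differ by $2^{1-m}\bigotimes_l(P_l^0-P_l^1)$. For any $r$ times, some cell contains at most one of them, so this difference is $\equiv0$. Write $\Gamma=\sum_l\Gamma_l$ as a sum over cells and expand $\Gamma^m$. Monomials that omit a cell integrate to zero. The two values of $E\Gamma^m$ therefore differ in absolute value by $2^{1-m}m!\prod_l\int\Gamma_l\,dP_l^1>0$.

For the last assertion, apply Lemma A4 with $x_0(t)=t$ and

$$Z_l(t)=\Big(\frac{l-1}n-t\Big)1\Big\{\frac{l-1}n\le t<\frac{l-1/2}n\Big\},\qquad1\le l\le n.$$

All paths that occur are growth curves, and

$$n^{-1}\sum_l\delta_{x_0+Z_l}+\mu^-\equiv\delta_{x_0}+\mu^+,\qquad\|\mu^\pm\|\le r^2/n.$$

Normalize both sides and take $n$ large. □

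6.4. *Proof of Theorem* 5.1. We begin with (i). The zero path satisfies $H_0$. If it is replaced with probability $1/(2N)$ by a unit step at $1/2$, then $\gamma_0=1/(2N)$, and the probability of any event changes by at most $1/2$. Thus $\rho^*\ge1/(2N)$.

Decreasing $d$ by a factor of at most two, we may assume that $1/d$ is a multiple of four. Compare the process of Lemma A5 in which all cells have type 0 with the one in which all have type 1. The first satisfies $H_0$, and the second has $\gamma_0\ge cd$.

Condition on the visit times, subtract $t/2$, and consider one cell of one subject containing $n$ visits. If $n\le1$, the two data laws coincide. In general, each is the law of $\theta+\mathcal N(0,I_n)$ for a random vector $\theta$ with $E\theta=0$ and $|\theta|^2\le nd^2$. If $nd^2\le1$, Lemma A3 shows that its $\chi^2$ divergence from $\mathcal N(0,I_n)$ is

$$Ee^{\langle\theta,\theta'\rangle}-1\le n^2d^4,$$

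where $\theta'$ is an independent copy of $\theta$. The two laws are thus within squared Hellinger distance $4n^2d^4$, a bound which is trivial if $nd^2>1$. In all cases the squared distance is at most $16\binom n2d^4$.

Cells and subjects are independent given the visit times. Summing over them and averaging over the design gives $\mathrm H^2\le16d^4\Pi(d)\le1/4$. This proves (i). The lower bounds in (ii) and (iii) follow, since $\Pi(d)\le Nr^2d$ for the uniform design and $\Pi(d)\le Nr^2$ for every design.

For an upper bound $\rho^*\le C\rho$, it suffices to find a statistic $S$ such that

$$ES\le C\rho\text{ under }H_0,\qquad ES\ge c\gamma_0,\qquad\operatorname{var}S\le C(\rho\,ES+\rho^2), \tag{6.7}$$

the last two inequalities holding for all laws of growth curves. Indeed, by Chebyshev's inequality, the test $S>A\rho$ with a large constant $A$ then separates $H_0$ from $\gamma_0\ge2A\rho/c$.

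Consider $S_1$. We may assume $X(0)=0$. Put $F=e^{\mathrm iu_0X}$ and $\Lambda_x(t)=(1-|t-x|/h)_+$. Given $X$, one subject's contribution is a $U$-statistic with mean $|\varphi(u_0)|^2Q$, where

$$Q=\langle F,K_hF\rangle=\frac1h\int_h^{1-h}\Big|\int\Lambda_x\,dF\Big|^2dx.$$

As measures, $|dF|\le dX$ and $\operatorname{Im}dF\ge(u_0/2)\,dX$. It follows that

$$\frac{u_0}2\int\Lambda_x\,dX\le\Big|\int\Lambda_x\,dF\Big|\le\int\Lambda_x\,dX.$$

Since $dX$ is a positive measure of mass at most one,

$$\sum_t\Lambda_x(t)^2\Delta X(t)^2\le\Big(\int\Lambda_x\,dX\Big)^2\le\int\Lambda_x^2\,dX.$$

Integrating over $x$ and using $2h\le1/4$, we obtain $Q\le1$ and $EQ\ge u_0^2\gamma_0/6$. Under $H_0$ we have $\int\Lambda_x\,dX\le Mh$, so $Q\le M^2h$.

The operator $K_h$ is positive semidefinite with norm at most $4/h$, whence $\int|K_hF|^2\le4Q/h$. Also $\iint K_h^2\le16h^{-3}$. These two quantities bound the second moments of the first projection and of the kernel of the $U$-statistic. Hoeffding's variance formula and $\operatorname{var}Q\le EQ$ give

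$$\operatorname{var}S_1\le C\Big(\frac{EQ}N+\frac{EQ}{Nrh}+\frac1{Nr^2h^3}\Big).$$

Here $Nrh^2\ge c$ and $Nr^2h^5\ge c$. So (6.7) holds with $\rho=h+N^{-1}$, which proves (ii).

For $S_2$, let $D$ be the increment of $X$ between the two visit times. Then

$$E\big(|\bar Z_{i2}-\bar Z_{i1}|^2\mid X_i,U_i\big)=|\varphi(u_0)|^2|e^{\mathrm iu_0D}-1|^2+\frac{2(1-|\varphi(u_0)|^2)}{\lfloor r/2\rfloor}.$$

The conditional fourth moment is at most $C(D^4+r^{-2})$. Taking $D$ at span $h$ and using $0\le D\le1$, we get

$$ES_2\asymp\frac{ED^2}h,\qquad\operatorname{var}S_2\le C\,\frac{ED^2+r^{-2}}{Nh^2}.$$

Monotonicity gives $ED^2\ge h\gamma_0$, and $ED^2\le M^2h^2$ under $H_0$. If $r\le N^{1/2}$, then $Nh^2\ge c$. Thus (6.7) holds with $\rho=h$, which proves (iii). □

6.5. *Proof of Theorem* 5.2. Constants may now also depend on $r$ and $a$. Put $B=(\log N\log\log N)^{1/2}$. Let $\kappa=3/2$ for the uniform design and $\kappa=1$ when the design may be chosen, so that $c_*=(\kappa/2)^{1/2}<1$.

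*Upper bound.* If the design may be chosen, take $T_{i1}$ independent and uniform on $[0,1-h]$, and $T_{i2}=T_{i1}+h$. In both cases $\pi_h\asymp h^{2\kappa-2}$. On $A_{i,h}$, given the increment $D\in[0,1]$, the variable $H_m(W_i)$ has mean $D^m$ and second moment

$$\sum_{j=0}^m\binom mj^2j!\,2^jD^{2(m-j)}\le8^mm!.$$

Hence $\operatorname{var}S_3\le\pi_h8^mm!/N$. Under $H_0$ we have $ES_3\le\pi_h(Mh)^m$. Under the alternative, $ES_3\ge\lambda a^m\pi_hh/2$ if $h\le1/4$. Take $h=N^{-1/(2m)}$. Chebyshev's inequality gives separability once

$$\lambda\ge C^m(m!)^{1/2}N^{\kappa/(2m)}N^{-1/2}.$$

For $m=\lceil(2\kappa\log N/\log\log N)^{1/2}\rceil$ we have $h\to0$, and the right side is $N^{-1/2}\exp\{(c_*+o(1))B\}$.

*Lower bound.* Let $\tau$ be uniform on $[1/4,1/2]$, and let $J$ be the law of $1\{t\ge\tau\}$. Let $J_{w,z}$ be the law of the ramp $z\min\{1,(t-\tau)_+/w\}$. For $w_j=2^{-j}$, $j\ge1$, put

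$$\tilde J_{j,z}=2J_{w_j,z}-J_{2w_j,z}.$$

At given times $t_1,\dots,t_r$, a ramp of height one and width $w$ differs from the step only if $\tau\in(t_l-w,t_l]$ for some $l$. So the marginal of $\tilde J_{j,1}-J$ at these times has norm at most $Cw_j$.

Suppose that the numbers $t_1,\dots,t_r,1/4,1/2$ are more than $2w_j$ apart, and let $w\le2w_j$. Then the intervals $(t_l-w,t_l]$ are disjoint, and each lies inside or outside $[1/4,1/2]$. When $\tau$ falls in the $l$th interval, the $l$th value of the ramp is uniform on $[0,1]$, and the other values are constants that do not depend on $w$. The marginal of $J_{w,1}-J$ is therefore linear in $w$, and that of $\tilde J_{j,1}-J$ vanishes. Under the uniform design, this spacing condition fails with probability at most $Cw_j$.

Put $L=\frac12\log N-2B$, $x_j=\log(4/w_{j+1})$, $m_j=\lfloor L/x_j\rfloor$ and $j_*=\lceil\log_2N\rceil$. Lemma A2(ii) provides signed measures $\zeta_j$ on $[0,w_{j+1}]$ with

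$$\|\zeta_j\|\le(4/w_{j+1})^{m_j}\le e^L,\qquad\int z^l\,\zeta_j(dz)=1\quad(0\le l\le m_j).$$

For $l>m_j$ these bounds give $|\int z^l\,d\zeta_j|\le4^l$. Define

$$\mu=\tilde J_{1,1}+\sum_{j=1}^{j_*}\int(\tilde J_{j+1,z}-\tilde J_{j,z})\,\zeta_j(dz).$$

This signed measure has total mass one and norm at most $3+6j_*e^L$. It is concentrated on growth curves with Lipschitz constant at most two. By telescoping,

$$J-\mu=(J-\tilde J_{j_*+1,1})+\sum_{j=1}^{j_*}\int(\tilde J_{j+1,z}-\tilde J_{j,z})\,(\delta_1-\zeta_j)(dz). \tag{6.8}$$

For one subject, let $\theta$ be the vector of path values at the visit times. Define the seminorm

$$\|\xi\|_*^2=E\sum_{l\ge0}\frac1{l!}\Big|\int\theta^{\otimes l}\,d\xi\Big|^2,$$

where the expectation is over the visit times. The first term in (6.8) has seminorm at most $C/N$. The $l$th moment tensor of the $j$th summand is

$$\Big(1-\int z^l\,d\zeta_j\Big)\int\theta^{\otimes l}\,d(\tilde J_{j+1,1}-\tilde J_{j,1}).$$

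The first factor vanishes for $l\le m_j$ and is otherwise at most $2\cdot4^l$ in absolute value. The second has root mean square norm at most $Cw_j^\kappa r^{l/2}$; the bound with $\kappa=1$ holds for every design. The $j$th summand therefore has seminorm at most $e^{-e_j}$, where

$$e_j=\kappa x_j+\tfrac12\log m_j!-C(m_j+1).$$

If $x_j\ge B$, then $e_j\ge B-C'$. If $x_j<B$, then, uniformly in $j$, $m_j\ge(\log N)^{1/2-o(1)}$ and $m_j\sim\log N/(2x_j)$. In that case

$$e_j\ge\kappa x_j+(1-o(1))\frac{B^2}{8x_j}\ge(c_*-o(1))B.$$

Since $\log j_*=o(B)$, we conclude that

$$\|J-\mu\|_*\le\exp\{-(c_*-o(1))B\}. \tag{6.9}$$

Fix $\eta>0$ and let $\lambda=N^{-1/2}e^{(c_*-\eta)B}$. Then $\lambda\|\mu\|\to0$. With $\delta_0$ the point mass at the zero path, the measures

$$P_0=\lambda\mu^++(1-\lambda\|\mu^+\|)\delta_0,\qquad P_1=\lambda J+\lambda\mu^-+(1-\lambda\|\mu^+\|)\delta_0$$

are probability laws for large $N$. The law $P_0$ satisfies $H_0$, the law $P_1$ belongs to the alternative, and $P_1-P_0=\lambda(J-\mu)$. Given the visit times, one subject's data density under $P_0$ is at least half the standard normal density. Lemma A3 and (6.9) now give, for the whole sample,

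$$\mathrm H^2\le2N\lambda^2\exp\{-2(c_*-o(1))B\}\to0.$$

Since $\eta$ is arbitrary, (5.2) follows. □

6.6. *Proof of Theorem* 5.3. For the upper bound, put $q(y)=(1-\mathcal T_k(1-2y))/(2k^2)$. Then $q(0)=0$ and $q'(0)=1$, and on $[0,1]$ we have $0\le q\le k^{-2}$ and $|q''|\le k^2$. The absolute coefficients of $\mathcal T_k(1-2y)$ sum to $\mathcal T_k(3)\le6^k$. Consequently, for $0\le x\le1$,

$$0\le G_k(x)\le k^{-2},\qquad|G_k(x)-x|\le k^2x^2,\qquad\sum_j|c_j|\le(Ck)^k.$$

Fix a span $\ell\le h=k^{-4}$, and let $D_t$ and $D_t^g$ be the increments of $X$ and $g$ over $(t,t+\ell]$. If this interval contains no jump, then $|G_k(D_t)-D_t^g|\le k^2M^2\ell^2$. Otherwise the difference is at most $k^{-2}+M\ell$, and the set of such $t$ has expected length at most $M\ell$. Moreover, $\int_0^{1-\ell}ED_t^g\,dt=\ell\beta+O(\ell^2)$. Therefore

$$\frac2{h^2}\int_0^h\int_0^{1-\ell}EG_k(D_t)\,dt\,d\ell=\beta+O(k^{-2}). \tag{6.10}$$

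By (3.2), the left side equals $2h^{-2}\sum_jc_jE\hat a_h(ju)/|\varphi(ju)|^2$. Each $\hat a_h(ju)$ has standard deviation at most $N^{-1/2}$. The statistic $\operatorname{Re}\hat a_\delta(ju)/\pi_\delta$ estimates $|\varphi(ju)|^2\ge1/4$ with variance at most $C/(N\delta)$. Its bias is at most $C\delta$, because $\int D_t\,dt\le\ell$. Hence

$$E|\hat\beta-\beta|\le Ck^{-2}+Ck^8(Ck)^kN^{-1/3}.$$

The last term is at most $N^{-1/12+o(1)}$, which proves (5.4).

For the lower bound take $k=\lceil3\log N/\log\log N\rceil$ and $b=1/(2k^2)$. With $\sigma_k$ from Lemma A2(i), let $\nu_0$ and $\nu_1$ be the restrictions of $b\sigma_k^+$ and $b\sigma_k^-$ to $(0,1]$. Both have mass at most one. For $\iota=0,1$, let $(\tau_j,z_j)$ be the points of a Poisson process with intensity $dt\,\nu_\iota(dz)$ on $[0,1]\times(0,1]$, and put

$$R_\iota(t)=e^{-\iota bt}\prod_{\tau_j\le t}(1-z_j),\qquad X^\iota=r^{-1/2}(1-R_\iota).$$

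The processes $1-R_\iota$ are neutral to the right in the sense of Doksum (1974). Both $X^\iota$ have laws in $\mathcal G$. For times $t_1,\dots,t_l$, not necessarily distinct, the exponential formula for Poisson processes gives

$$E\prod_{j=1}^lR_\iota(t_j)=\exp\Big\{-\int_0^1f_\iota(\#\{j:t_j\ge t\})\,dt\Big\},$$

where $f_\iota(n)=\iota bn+\int(1-(1-z)^n)\,\nu_\iota(dz)$. Lemma A2(i), applied to $1-(1-z)^n$, shows that $f_0(n)=f_1(n)$ for $0\le n\le k$. So all joint moments of $X^0$ and $X^1$ up to order $k$ agree.

For $X^0$ we have $\beta=0$. Since $f_1(1)=f_0(1)\le1$, the process $X^1$ has

$$\beta=r^{-1/2}b\int_0^1ER_1(t)\,dt\ge r^{-1/2}b/e.$$

At any $r$ visit times, the vector of path values has Euclidean norm at most one. By Lemma A3 and the Cauchy–Schwarz inequality, the two data densities of one subject have $L^1$ distance at most $2(\sum_{l>k}1/l!)^{1/2}=N^{-3/2+o(1)}$. The distance for the whole sample therefore tends to zero, uniformly in $r$ and the design. This proves (5.3) and the assertion on testing. □

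## APPENDIX

**A.1. Technical lemmas.** The first lemma is a variant of a classical formula of Wiener (1924).

LEMMA A1. *Let $w$ and $G$ be bounded and continuous, with $G(x)=o(|x|^p)$ as $x\to0$. For a path with $V_p<\infty$,*

$$\frac1h\int_0^{1-h}w(t)G(X(t+h)-X(t))\,dt\to\sum_tw(t)G(\Delta X(t))\qquad\text{as }h\to0.$$

*The left side is bounded in absolute value by $CV_p$, with $C$ depending only on $w$, $G$ and $p$. In particular,* (3.1) *holds if $EV_p<\infty$.*

PROOF. Writing $t=h(v+j)$ with $0\le v<1$ expresses $h^{-1}\int|X(t+h)-X(t)|^p\,dt$ as an average of sums over grids. It is thus at most $V_p$. Since $|G(x)|\le C|x|^p$, the bound follows.

Given $\epsilon>0$, write $G=G_1+G_2$, where $|G_1(x)|\le\epsilon|x|^p$ and $G_2$ is continuous and vanishes on some interval $[-2\eta,2\eta]$. The contribution of $G_1$ to either side is at most $C\epsilon V_p$. Only finitely many jumps exceed $\eta$ in absolute value. For small $h$, every increment over an interval $(t,t+h]$ that contains none of them is at most $2\eta$ in absolute value. Each such jump, at $\tau$ say, is covered for $t\in[\tau-h,\tau)$, and there the increment tends uniformly to $\Delta X(\tau)$. This proves the limit for $G_2$. Let $\epsilon\to0$. The last assertion follows by dominated convergence. □

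LEMMA A2. (i) *For $k\ge1$ there is a signed measure $\sigma_k$ on $[0,1]$ with $\|\sigma_k\|\le2k^2$ and $\int q\,d\sigma_k=q'(0)$ for all polynomials $q$ of degree at most $k$.*

(ii) *For $m\ge0$ and $0<w\le1$ there is a signed measure $\zeta$ on $[0,w]$ with $\|\zeta\|\le(4/w)^m$ and $\int q\,d\zeta=q(1)$ for all polynomials $q$ of degree at most $m$.*

PROOF. The polynomial inequalities of Markov and Chebyshev [see Borwein and Erdélyi (1995)] state, respectively, that

$$|q'(0)|\le2k^2\max_{[0,1]}|q|,\qquad|q(1)|\le\mathcal T_m(2/w-1)\max_{[0,w]}|q|.$$

Also $\mathcal T_m(y)\le(2y)^m$ for $y\ge1$. Apply the Hahn–Banach and Riesz representation theorems. □

LEMMA A3. *Let $\xi$ be a finite signed measure with bounded support in $\mathbf R^n$, and let $\phi$ be the standard normal density. Then*

$$\int\frac{(\xi*\phi)^2}\phi=\iint e^{\langle\theta,\theta'\rangle}\,\xi(d\theta)\,\xi(d\theta')=\sum_{l\ge0}\frac1{l!}\Big|\int\theta^{\otimes l}\,d\xi\Big|^2.$$

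PROOF. Use $\int\phi(y-\theta)\phi(y-\theta')/\phi(y)\,dy=e^{\langle\theta,\theta'\rangle}$ and expand the exponential. □

The next lemma adapts to path space the polynomial symmetrization argument of Linial and Nisan (1990) and Nisan and Szegedy (1994).

LEMMA A4. *Let $x_0$ be a fixed path, and let $Z_1,\dots,Z_n$ be random paths that vanish outside fixed disjoint sets. Then*

$$\frac1n\sum_{l=1}^n\mathcal L(x_0+Z_l)\equiv\delta_{x_0}+\mu,$$

*where $\mu$ has total mass zero and $\|\mu\|\le2r^2/n$. The measure $\mu$ is concentrated on paths $x_0+\sum_{l\in S}z_l$, where $S\subset\{1,\dots,n\}$ and $z_l$ is a possible value of $Z_l$.*

PROOF. Let $P_\alpha$ be the law of $x_0+\sum_lB_lZ_l$, where the $B_l$ are Bernoulli variables with mean $\alpha$ and all variables are taken independent. Let $A$ be an event that depends on the path at $r$ given times. At most $r$ of the $B_l$ affect it, so $P_\alpha(A)$ is a polynomial in $\alpha$ of degree at most $r$. Its derivative at zero is $\sum_l\{P(x_0+Z_l\in A)-1_A(x_0)\}$. By Lemma A2(i), $\mu=n^{-1}\int P_\alpha\,\sigma_r(d\alpha)$ has the stated properties. □

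**A.2. Jumps that a single visit cannot see.** Let $\omega(v)=\sin^2(\pi v)/16$, let $U$ be uniform on $[0,1]$, and let $\{\cdot\}$ denote the fractional part. For $0\le v\le1$ put

$$R^0(v)=\omega(v)\big(\tfrac12-U\big),\qquad R^1(v)=\omega(v)\big(\tfrac12-\{U+v\}\big).$$

Divide $[0,1]$ into cells of length $d$, where $1/d$ is an integer, and give cell $l=0,\dots,1/d-1$ a type $\iota_l\in\{0,1\}$. Using an independent copy of $U$ for each cell, define

$$X(t)=t/2+d\,R^{\iota_l}(t/d-l),\qquad ld\le t\le(l+1)d.$$

LEMMA A5. *The process $X$ is almost surely a growth curve, with slope in $[0,1]$ between jumps. A cell of type* 0 *has no jump. A cell of type* 1 *has one jump, of size $d\,\omega(1-U)$. For each $v$, the variables $R^0(v)$ and $R^1(v)$ have the same law, have mean zero and are bounded by one.*

PROOF. The variable $\{U+v\}$ is uniform for each $v$. As a function of $v$ it has slope one and drops by one at $v=1-U$. The function $\omega$ vanishes at the ends of each cell. Finally, the slope of $X$ differs from $1/2$ by at most $|\omega'|/2+\omega<1/4$. □
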